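# How Far Uphill Must Boosting Go?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Mansour showed how to run boosting on essentially any loss. Their guarantee lasts until the ensemble nears a local minimum, and they suggested that well-chosen secant offsets could carry it further. We determine when this is possible, and what it costs otherwise, for all boosters that add one weak classifier at a time.

Local minima of a continuous loss with power-shaped wells are of two kinds, separated exactly by the signs of the Mellin transforms of its second differences. At the first kind, one line search escapes. At the second kind, when the wells are convex and the advantage $\gamma$ is small, a weak learner traps forever every booster that never increases the training loss, whatever its offsets. Every local minimum of Nock and Mansour's spring loss is of the second kind.

If the training loss may exceed its initial value by a small $\tau>0$, the global optimum becomes reachable on large samples. From a minimum of the second kind with wells shaped like $|v|^s$, the optimal number of iterations is $\Theta(\gamma^{-2}\tau^{-1/s})$. When the second differences are positive, we determine it up to factors depending only on $s$. It is then governed by the area of the bumps to be crossed, rather than their height.

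## 1 Introduction

Boosting algorithms are usually analyzed by showing that each weak classifier lowers the training loss. Nock and Mansour [13] took this method a long way. Their algorithm, SecBoost, replaces derivatives by slopes of secants and accepts losses that are not convex, differentiable or even continuous. Its rate is $O(1/(\gamma^2\rho))$, where $\gamma$ is the weak learner's advantage and $\rho$ comes from a weight regularity assumption.

That assumption is expected to fail near local minima. A secant, however, can see past a bump that a tangent cannot. Sections 5.2 and 6 of [13] therefore propose to escape local minima by enlarging the *offsets* that define the secants, possibly while tuning the weak learner too. If offsets sufficed against every weak learner, the local guarantee would become a global one.

**In this paper**, we find the limits of this program. We let the booster know the whole loss and choose its weights, label flips and leveraging coefficients freely, which covers every offset oracle. There are three results.

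1. We give an exact criterion for which local minima a descending booster can leave for every $\gamma>0$ (Theorems 5.1 and 5.2). Where escape is possible, uniform weights and a line search already achieve it.
2. We give a booster that approaches the global optimum while exceeding its initial loss by an arbitrarily small $\tau$, however tall the bumps are (Theorem 5.3).
3. We prove that its number of iterations is optimal (Theorem 5.4). The rate is
$$\frac{\text{payback length of the cheapest bump}}{\gamma^2\times\text{width of the wells at height }\tau}.$$

All proofs are in the Appendix.

## 2 Related work

The factor $\gamma^{-2}$ is necessary for classification [6], and nearly so for weighted votes over simple base classes [1]. Our model is a drifting game in the sense of Schapire [14], with step sizes chosen by the booster. These works, like the recent characterization of boostable weak learners in [2], judge only the final classifier. We also constrain the loss along the way. The closest use of such a constraint that we know is by Mukherjee, Rudin and Schapire [12], who bound AdaBoost's steps using the monotonicity of its convex loss.

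For non-convex losses, analyses of descent boosting give stationarity [10], restrict the critical points of the loss [9], or assume regularity of the run [13]. We know of no earlier criterion for escaping local minima by boosting, nor of any bound on the cost of doing so with a limited rise in loss.

Three ingredients have precedents. The two-sided exponential potential of Lemma C follows Duffy and Helmbold's regression booster [4]. Lemma 4.3 is a version for several functions of a classical principle: a polynomial that is positive on $(0,\infty)$ has a nonzero multiple with non-negative coefficients. See [11], and [3, 8] for continuous analogues. Finally, the existence of paths with low barriers in high dimension is familiar from wide neural networks [5]. Here the difficulty is to follow such a path using directions chosen by an adversary.

## 3 Definitions and notations

The sample $S=\{(\mathbf x_i,y_i):i\in[m]\}$ has distinct observations and labels in $\{-1,1\}$. We write $\mathbb E_i$ for the average over $[m]$ and $F(S,H)=\mathbb E_iF(y_iH(\mathbf x_i))$ for the training loss. We let $a^\pm=\max\{\pm a,0\}$ and $\operatorname{sign}(0)=1$. The interval between $0$ and $v$ is $\mathbb I_{0,v}$.

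**Boosters.** In each iteration, the booster chooses signed weights $w\in\mathbb R^m$. As in [13], a negative weight flips a label. A *$\gamma$-weak learner*, $0<\gamma\le1$, returns a classifier $h$ whose vector $u_i=y_ih(\mathbf x_i)$ satisfies
$$\|u\|_\infty\le1,\qquad |\langle w,u\rangle|\ge\gamma\|w\|_1.\tag{1}$$
Up to rescaling $h$, this is the weak learning assumption of [13]. The answer may depend on the run so far. The booster then chooses any $\alpha\in\mathbb R$ and replaces $H$ by $H+\alpha h$.

A *descent booster* never increases $F(S,H)$. A booster has *overshoot $\tau$* if $F(S,H_t)\le F(S,H_0)+\tau$ for all $t$.

The following two assumptions hold throughout.

**Assumption 3.1.** $F$ is continuous and bounded below, $F(z)\to+\infty$ as $z\to-\infty$, and $F(z)-\inf F\le Ke^{K|z|}$ for some $K>0$.

A *local minimum* is described by finitely many *wells* $z_1,\dots,z_J$ and positive rational proportions $\pi_j$ summing to one. A classifier is at this minimum if $\pi_jm$ examples have margin $y_iH(\mathbf x_i)=z_j$ for each $j$. We only consider $m$ for which these numbers are integers. Put
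$$f_j(v)=F(z_j+v)-F(z_j),\qquad F_0=\sum_j\pi_jF(z_j).$$

**Assumption 3.2.** $F_0>\inf F$, and there are $s,c_1,\dots,c_J>0$ such that $f_j(v)=(c_j+o(1))|v|^s$ as $v\to0$.

Non-degenerate smooth wells have $s=2$, kinks have $s=1$, and cusps have $s<1$.

An example $i$ inherits $f_i$ and $c_i$ from its well. Its *displacement* $d_i$ is its current margin minus that well. Thus
$$F(S,H)-F_0=L(d):=\mathbb E_if_i(d_i).$$

Fix $0<\varepsilon<F_0-\inf F$. Let $T_m(\tau)$ be the least $T$ such that some booster with overshoot $\tau$, started at the local minimum, reaches loss at most $\inf F+\varepsilon$ within $T$ iterations against every $\gamma$-weak learner.

## 4 Second-order $v$-derivatives and sealed minima

Define
$$\varphi_j(v)=f_j(v)+f_j(-v),\qquad M_j(p)=\int_0^\infty\varphi_j(v)\,v^{-1-p}\,dv.$$
The ratio $\varphi_j(v)/v^2$ is the $\{v,-v\}$-derivative of $F$ at $z_j$ in the sense of [13]. For $0<p<2$, $M_j(p)$ is a positive multiple of $-(-\Delta)^{p/2}F(z_j)$, a fractional Laplacian.

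The function $\varphi_j$ is positive for small $v>0$ and tends to infinity. Hence $M_j(p)\in(-\infty,+\infty]$ is well defined, and it equals $+\infty$ unless $0<p<s$.

**Definition 4.1.** The local minimum is *sealed* if $\max_jM_j(p)>0$ for every real $p$, and *leaky* otherwise. It is *strongly sealed* if $\varphi_j(v)>0$ for all $j$ and all $v>0$.

**Lemma 4.2.**

(a) If $\liminf_{z\to-\infty}F(z)/|z|^s>0$, the local minimum is sealed.

(b) Let $U(y)=1-\sqrt{1-4(y-[y])^2}$, where $[y]$ is the nearest integer. For every $Q>0$, every local minimum of the spring loss of [13],
$$F(z)=\log(1+e^{-z})+U(Qz-1/2)/Q,$$
is strongly sealed, with convex wells and $s=2$.

By (a), all non-degenerate minima of bounded perturbations of the square or exponential loss are sealed. Leaky minima also exist. Start from a loss with linear growth and $s=2$, so that each $M_j(3/2)$ is finite, and dig a deep enough pit away from the wells.

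Sealed minima admit a mixture of noise levels that hurts at every scale simultaneously.

**Lemma 4.3.** At a sealed minimum, there is a finite *pattern* $(j_g,a_g,\theta_g)_{g\in[G]}$, with $j_g\in[J]$, $a_g\in(0,1]$ and $\theta_g>0$, such that
$$\Phi(\alpha):=\sum_g\theta_g\,\varphi_{j_g}(a_g\alpha)>0\quad\text{for all }\alpha>0.$$

Two lengths determine our rates.

**Definition 4.4.** Let $\bar c=\sum_j\pi_jc_j$, and let $A_j(v)=\int_{\mathbb I_{0,v}}f_j^+$ be the area of the bumps between $z_j$ and $z_j+v$. The *width* at height $\tau$ and the *payback length* are
$$r(\tau)=(\tau/\bar c)^{1/s},\qquad \ell=\inf_{j,v:\,f_j(v)<0}\left\{|v|+\frac{A_j(v)}{|f_j(v)|}\right\}.$$

Assumption 3.2 gives $0<\ell<\infty$.

## 5 Boosting out of a local minimum

### 5.1 Descent boosters

**Theorem 5.1.** At a leaky minimum, for every $\gamma$ there is $\Delta>0$, independent of $m$, with the following property. For every valid answer $u$ to uniform weights, some $\alpha$ gives $L(\alpha u)\le-\Delta$. Moreover, $T_m(0)$ stays bounded as $m\to\infty$.

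**Theorem 5.2.** Suppose the minimum is sealed and $F$ is convex near each well. There are $\gamma_0,\zeta_0>0$ such that, for every $\gamma\le\gamma_0$ and all large $m$, some $\gamma$-weak learner has the following property. Every descent booster started with $\|d\|_\infty\le\zeta_0$ satisfies $F(S,H_t)\ge F_0$ for all $t$.

The start need not be stationary. For a concrete case, take
$$F(z)=e^{-z}+1+\sin z.$$
This analytic loss upper-bounds the 0/1 loss and has infimum $0$. The empty ensemble is a strongly sealed minimum, since $F'(0)=0$, $F''(0)=1$ and $\varphi(v)=2\cosh v-2$. For small $\gamma$, a weak learner therefore holds every descent booster started from a small constant classifier at loss at least $2$.

The convergence proof of SecBoost adds up a decrease for each iteration. By Theorem 5.2, no offset oracle can make that proof continue past a sealed minimum under the weak learning assumption alone. Our weak learners never predict $0$, as [13] also requires.

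*Remark.* The proof in [13] uses a Bregman-information bound on the offsets that define the current weights, whereas its Step 2.5, as printed, imposes the bound on the next offsets. Our results do not depend on how the two are reconciled. Runs that descend fall under Theorem 5.2, and runs that rise slightly fall under Theorem 5.4.

### 5.2 Algorithm: SiphonBoost

Moving all examples over a bump together would raise the loss by its height. SiphonBoost sends a thin stream of examples instead. Those that arrive lower the loss, which pays for a stream twice as dense. The algorithm keeps a vector $q$ of planned displacements and uses the weak learner only to keep $d$ near $q$.

Below, $b_s=\sup_y|y|^s/\cosh y$, and $\tau_*>0$ is a constant fixed in the proof.

> **Algorithm SiphonBoost**
>
> **Step 1.** Choose $j,v$ with $D:=-f_j(v)>0$ and $|v|+A_j(v)/D\le2\ell$. Let $\lambda=4A_j(v)/D$ and $q=0$.
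>
> **Step 2.** For $n=0,1,\dots$, while $\tau_n:=2^n\tau\le\tau_*$:
>
> **2.1.** Let $r_n=r(\tau_n/(24b_s))$. Pick $N_n=2^n\lceil\tau m/D\rceil$ new examples of well $j$, numbered $0,\dots,N_n-1$.
>
> **2.2.** Advance $x$ from $0$ to $|v|+\lambda$ in increments of $\gamma^2r_n/8$, the last possibly shorter. For each increment:
> - call the weak learner with $w_i=c_i\sinh((q_i-d_i)/r_n)$;
> - update $H$ with $\alpha=(\gamma r_n/2)\operatorname{sign}\langle w,u\rangle$;
> - set the plan of picked example number $a$ to $\operatorname{sign}(v)\min\{|v|,(x-a\lambda/N_n)^+\}$.
>
> **Step 3.** Move the examples in small batches to a near-minimizer of $F$ (Lemma D).

### 5.3 Convergence of SiphonBoost

**Theorem 5.3.** At any local minimum and for any $\gamma$, for all small enough $\tau>0$ and then all large enough $m$, SiphonBoost achieves
$$T_m(\tau)\le C_s\,\frac{\ell}{\gamma^2\,r(\tau)},$$
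where $C_s$ depends only on $s$.

### 5.4 A matching lower bound

**Theorem 5.4.** At a sealed minimum, there are $\gamma_0,\kappa>0$ such that for every $\gamma\le\gamma_0$, all small enough $\tau>0$ and all large enough $m$,
$$T_m(\tau)\ge\frac{\kappa}{672}\Big(\frac{\kappa}{64}\Big)^{1/s}\frac{\ell}{\gamma^2\,r(\tau)}.$$
This many iterations are needed even to bring the loss below $F_0-\tau$. At a strongly sealed minimum, one can take $\kappa=1/5$.

The proof has three parts. First, the pattern forbids jumps. Second, the overshoot constraint keeps most margins within $O(r(\tau))$ of their wells, and holding them there against the weak learner's noise forces an average step of $O(\gamma r(\tau))$. Third, an example on a bump advances by only $O(\gamma)$ times the step, and a total advance of $\Omega(\ell)$ is needed before the gains exceed $\tau$.

**Corollary 5.5.** In the regime of Theorems 5.3 and 5.4, $T_m(\tau)=\Theta(\gamma^{-2}\tau^{-1/s})$ at every sealed minimum. At a strongly sealed minimum, $T_m(\tau)=\Theta(\ell/(\gamma^2r(\tau)))$ with constants depending only on $s$. In particular, the spring loss takes $\Theta(1/(\gamma^2\sqrt\tau))$ iterations from each of its local minima.

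## 6 Discussion

In simulated annealing, barrier heights dictate the cooling schedule [7]. Here a tall, thin bump is cheap, because few examples are on it at once. The accuracy $\varepsilon$ and the remaining distance to the optimum contribute only an additive term independent of $\tau$.

The lower bounds concern worst-case weak learners, as is usual in boosting. They leave room for a cooperating weak learner, and show that some assumption of that kind is necessary for the proposal of [13]. They do not apply to methods that refit earlier coefficients, nor do they say that every initialization leads to a sealed minimum.

Some restriction on $\gamma$ is necessary. With $\gamma=1$ and a single well, uniform weights force a constant $u$, and one step reaches any margin. We have not determined the best $\gamma_0$, or the exact dependence on the loss at minima that are sealed but not strongly sealed.

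## 7 Conclusion

Secants let boosting dispense with derivatives, but they do not remove the obstacle created by descent. For small advantages, the Mellin criterion decides whether a convex well can be left by descending. When it cannot, any positive overshoot restores global convergence, at the optimal cost $\Theta(\gamma^{-2}\tau^{-1/s})$.

# Appendix: Supplementary material on proofs

**Contents.** I–II: Lemmas 4.2 and 4.3. III: helper results. IV–VII: Theorems 5.1 to 5.4.

Constants may depend on $F$ and on the local minimum, but never on $m$ or $\tau$. Fix $\Omega>0$ with $f_j\ge-\Omega$ for all $j$, and fix $\delta>0$ such that
$$\tfrac12c_j|v|^s\le f_j(v)\le2c_j|v|^s\qquad(|v|\le\delta).\tag{2}$$
Then $\ell\ge\delta$. For Theorem 5.2, we also take each $f_j$ convex on $[-\delta,\delta]$. We write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for the distribution that gives example $i$ mass $c_i/(m\bar c)$.

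## I Proof of Lemma 4.2

(a) The integral $M_j(p)$ diverges at infinity for $p\le s$, and at zero for $p\ge s$.

(b) The cusps of $F$ are strict local maxima. Elsewhere $F''>0$, so wells are convex with $s=2$. Also $F>0=\inf F$.

At a well $z$, reduce $Qz-1/2$ modulo $1$ to $y\in(-1/2,1/2)$. Stationarity reads $4y/\sqrt{1-4y^2}=1/(1+e^z)$, so $0<y<1/4$. We claim that
$$U(y+v)+U(y-v)\ge2U(y)\quad\text{for all }v.$$
By evenness and periodicity, assume $0\le v\le1/2$. If $y+v\le1/2$, use convexity of $U$ on $[-1/2,1/2]$. Otherwise, the same convexity bounds the left side by
$$U(1-y-v)+U(v-y)\ge2U(1/2-y)\ge2U(y).$$
The logistic term is strictly convex, so $\varphi(v)>0$ for $v>0$. ∎

## II Proof of Lemma 4.3

Let $\psi_j(t)=\varphi_j(e^t)$, so that $M_j(p)=\int\psi_j(t)e^{-pt}dt$. Choose $b>0$ such that every $\psi_j$ is positive for $|t|\ge b$. There is $P>0$ such that, for all $j$ and $p\ge P$,
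$$\int_{-b-2}^{-b-1}\psi_je^{-pt}dt>2\int\psi_j^-e^{-pt}dt.\tag{3}$$
Indeed, the left side is at least a positive constant times $e^{p(b+1)}$, and the right side is $O(e^{pb})$. Enlarging $P$, the mirror inequality on $[b+1,b+2]$ holds for $p\le-P$.

For $n\ge b+2$, the continuous functions $I_j^n(p)=\int_{-n}^n\psi_je^{-pt}dt$ increase with $n$ to $M_j(p)$. The open sets $\{\max_jI_j^n>0\}$ therefore increase and cover $\mathbb R$. Fix $n$ for which this set contains $[-P-1,P+1]$, and put $\chi_j=(I_j^n)^+$. By (3), every $\chi_j$ is positive for $|p|\ge P$.

For large $N$, let $Y=(P+2)N$ and
$$\Gamma(x)=\sum_j\int_{-Y}^Y\psi_j(x+y)\,\chi_j(y/N)\,e^{-y^2/(2N)}dy.$$
We show that $\Gamma>0$ on $|x|\le Y+b$. Write $x=-pN$, so that $|p|\le P+2+b/N$. Substituting $t=x+y$ gives
$$e^{p^2N/2}\,\Gamma(x)=\sum_j\int_{|p+t/N|\le P+2}\psi_j(t)e^{-pt}\Big[\chi_j(p+t/N)e^{-t^2/(2N)}\Big]dt.$$
As $N\to\infty$, the bracket tends to $\chi_j(p)$ uniformly for $|t|\le n$ and $|p|\le P+3$.

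**Case 1: $|p|\le P+1$.** The domain contains $[-n,n]$, and the integrand is non-negative outside that interval. The sum is at least $\sum_j\chi_j(p)^2-o(1)$, which is uniformly positive.

**Case 2: $p>P+1$.** The domain contains $[-b-2,-b-1]$, and $\chi_j(p)$ is bounded away from zero. The $j$th integral is at least
$$\chi_j(p)\Big[(1-o(1))\int_{-b-2}^{-b-1}\psi_je^{-pt}dt-(1+o(1))\int\psi_j^-e^{-pt}dt\Big],$$
which is positive by (3). The case $p<-P-1$ is symmetric.

Fix such an $N$. Riemann sums for $\Gamma$ converge uniformly on $|x|\le Y+b$. After dropping zero coefficients, some finite sum $\sum_g\theta_g\psi_{j_g}(x+y_g)$, with $\theta_g>0$ and $|y_g|\le Y$, is thus positive there. For $|x|>Y+b$, each of its terms is positive. Take $a_g=e^{y_g-Y}$ and $\alpha=e^{x+Y}$. ∎

## III Helper results

Lemmas A and B concern a sealed minimum. Fix a pattern, rescaled so that $\sum_{g:j_g=j}\theta_g\le\pi_j/8$ for each $j$. In the strongly sealed case, take the pattern $(j,1,\pi_j/8)_{j\in[J]}$.

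A vector $u$ *follows the pattern on $B$* if $B$ is a disjoint union of sets $B_g$, where $B_g$ consists of $2\lfloor\theta_gm\rfloor$ examples of well $j_g$, half with $u_i=a_g$ and half with $u_i=-a_g$. A vector $d$ is *$\zeta$-concentrated* if at most $\zeta m$ examples have $|d_i|>\zeta$.

**Lemma A (no jumps).** There is $\beta\in(0,1]$ with the following property. For every $\alpha_0>0$, all small enough $\zeta>0$ and all large $m$: if $d$ is $\zeta$-concentrated, $u$ follows the pattern on $B$, and $|u_i|\le\beta$ off $B$, then
$$L(d+\alpha u)>\zeta\quad\text{whenever }|\alpha|\ge\alpha_0.$$

*Proof.* Choose $\alpha_1\ge\delta$ such that $f_{j_1}(v)\ge2(\Omega+2)/\theta_1$ for all $v\le1-a_1\alpha_1$. Set $\beta=\delta/\alpha_1$, and take $\zeta\le\min\{1,\theta_1/4\}$.

Suppose $|\alpha|\ge\alpha_1$. For large $m$, at least $\theta_1m/2$ examples of $B_1$ have $|d_i|\le1$ and $\alpha u_i=-a_1|\alpha|$. Hence $L(d+\alpha u)\ge(\Omega+2)-\Omega>\zeta$.

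Suppose $\alpha_0\le|\alpha|\le\alpha_1$. Off $B$ we have $|\alpha u_i|\le\delta$, so $f_i(\alpha u_i)\ge0$. Therefore
$$L(\alpha u)\ge\Phi(|\alpha|)-O(1/m)\ge\tfrac12\min_{[\alpha_0,\alpha_1]}\Phi>0.$$
Let $\omega$ be a common modulus of continuity of the $f_j$ on $[-\alpha_1-1,\alpha_1+1]$. Then
$$L(d+\alpha u)\ge L(\alpha u)-\omega(\zeta)-\zeta\Big(\Omega+\max_{j,\,|v|\le\alpha_1}f_j(v)\Big),$$
which exceeds $\zeta$ when $\zeta$ is small. ∎

**Lemma B (placing the noise).** Let $d$ be $\zeta$-concentrated with $\zeta\le\pi_{\min}/4$, and let $w,\xi,\xi'\in\mathbb R^m$. There are a set $B\subseteq\{i:|d_i|\le\zeta\}$ and values $(u_i)_{i\in B}$ following the pattern such that
$$\max_B|w_i|\le\frac{2\|w\|_1}{\pi_{\min}m},\qquad\sum_B|w_i|\le\frac{\|w\|_1}2,$$
$$\Big|\sum_B\xi_iu_i\Big|\le2G\max_B|\xi_i|,\qquad\sum_B\xi_i'u_i\ge0.$$

*Proof.* At least three quarters of the examples of each well have $|d_i|\le\zeta$, and the pattern needs at most one quarter. Among those available, select the ones with the smallest $|w_i|$.

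Let $W_j$ be the total absolute weight of well $j$. At least $\pi_jm/2$ of its examples are as heavy as every selected one, so each selected weight is at most $2W_j/(\pi_jm)$. This gives the first two bounds.

Sort each $B_g$ by $\xi_i$ and alternate the signs of $u_i$. The alternating sum is bounded by the range of $\xi$ on $B_g$, which gives the third bound. Reversing all signs if necessary gives the fourth. ∎

Lemmas C and D hold at any local minimum.

**Lemma C (tracking).** Let $r>0$ and $\Psi=\hat{\mathbb E}\cosh((d_i-q_i)/r)\le4$. Perform one iteration with
$$w_i=c_i\sinh((q_i-d_i)/r),\qquad\alpha=(\gamma r/2)\operatorname{sign}\langle w,u\rangle,$$
and then move each $q_i$ by at most $\gamma^2r/8$. Afterwards, $\Psi\le4$ still holds.

*Proof.* Put $\Delta_i=(d_i-q_i)/r$ and $h_i=\alpha u_i/r$, so that $|h_i|\le\gamma/2\le1/2$. Taylor's formula gives
$$\cosh(\Delta_i+h_i)\le\cosh\Delta_i+h_i\sinh\Delta_i+h_i^2\cosh\Delta_i.$$
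By (1) and $|\sinh|\ge\cosh-1$, we have $\hat{\mathbb E}[h_i\sinh\Delta_i]\le-(\gamma^2/2)(\Psi-1)$. After the iteration, the potential is thus at most
$$(1-\gamma^2/4)\Psi+\gamma^2/2\le4(1-\gamma^2/8).$$
Moving $q$ multiplies it by at most $e^{\gamma^2/8}$. ∎

Note that $\Psi\le4$ implies
$$\mathbb E_i\,e^{|d_i-q_i|/r}\le8\bar c/c_{\min}.\tag{4}$$

**Lemma D (finishing).** Given $\Delta,R_0,\gamma,\varepsilon$, there is $T_0$ such that the following holds for all large $m$. From any $d$ with $L(d)\le-\Delta$ and $\mathbb E_ie^{4K|d_i|}\le R_0$, a booster reaches loss at most $\inf F+\varepsilon$ within $T_0$ iterations, keeping $L\le0$ throughout.

*Proof.* Normalize $\inf F=0$. Put $\nu=\min\{\Delta,\varepsilon\}/4$ and choose $z^*$ with $F(z^*)\le\nu$. By Assumption 3.1, the examples' losses have bounded second moment. Markov's inequality and Cauchy–Schwarz then give a constant $Z\ge\max\{1,|z^*|\}$ such that margins outside $[-Z,Z]$ contribute at most $\nu$ to the loss.

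The plan starts at $q=d$ and leaves those examples in place. Split the others into a bounded number of batches, each of size at most $\nu m/(1+\max_{[-Z,Z]}F)$. Move the batches straight to margin $z^*$, one after another. The moving batch contributes at most $\nu$, and so do all arrived examples together. The planned loss therefore never exceeds its initial value by more than $2\nu$, and it ends at most $2\nu$.

Track this plan by Lemma C with $r\le1/(4K)$. The planned margins have a bounded exponential moment of order $4K$, and by (4) so do the errors $d_i-q_i$. By Cauchy–Schwarz, both the planned and the actual losses have bounded second moments.

For a large constant $Z'$ and small $r$, all but an arbitrarily small fraction of examples have planned margin in $[-Z',Z']$ and error at most $\sqrt r$. Use uniform continuity of $F$ on these examples and Cauchy–Schwarz on the rest. For a small enough constant $r$, the actual and planned training losses then always differ by at most $\nu$.

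Thus $L\le-\Delta+3\nu<0$ throughout, and the final loss is at most $3\nu\le\varepsilon$. Each batch takes at most $\lceil16Z/(\gamma^2r)\rceil$ iterations. ∎

## IV Proof of Theorem 5.1

Choose $p\in(0,s)$ with $M_j(p)\le0$ for all $j$. These integrals converge absolutely. Put
$$\Xi(\alpha)=L(\alpha u)+L(-\alpha u)=\mathbb E_i\varphi_i(\alpha|u_i|).$$
A change of variables gives
$$\int_0^\infty\Xi(\alpha)\alpha^{-1-p}d\alpha=\mathbb E_i\big[|u_i|^pM_i(p)\big]\le0.$$

With uniform weights, (1) gives $\mathbb E_i|u_i|\ge\gamma$. So at least a fraction $\gamma/2$ of the examples have $|u_i|\ge\gamma/2$. By (2), the integral over $(0,\delta]$ is at least
$$b=(\gamma/2)^{1+p}\min_j\int_0^{\gamma\delta/2}\varphi_j(v)v^{-1-p}dv>0.$$
Since $\Xi\ge-2\Omega$, there is $\alpha_2>\delta$, independent of $u$ and $m$, such that the integral over $[\alpha_2,\infty)$ is at least $-b/2$.

The integral over $[\delta,\alpha_2]$ is then at most $-b/2$. Hence some $\alpha$ in this interval has $\Xi(\alpha)\le-bp\delta^p/2$, and one of $\pm\alpha$ gives $L\le-\Delta$ with $\Delta=bp\delta^p/4$. Lemma D with $R_0=e^{4K\alpha_2}$ bounds $T_m(0)$. ∎

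## V Proof of Theorem 5.2

Let $\gamma_0=\beta/8$. Apply Lemma A with $\alpha_0=\delta/4$, taking $\zeta\le\min\{\delta/4,\pi_{\min}/4\}$. Choose $\zeta_0\le\delta/2$ such that
$$2c_{\max}\zeta_0^s\le\min\{\zeta,\;c_{\min}\zeta^{s+1}/2\}.$$
We maintain the invariant $\|d\|_\infty\le\delta/2$, which implies $L(d)\ge0$.

Descent ensures $L(d)\le2c_{\max}\zeta_0^s$ at all times. Under the invariant, (2) and Markov's inequality show that $d$ is $\zeta$-concentrated. Let $\dot f_i$ be a subgradient at $d_i$ of $f_i$ restricted to $[-\delta,\delta]$, chosen to be zero if $d_i=0$. Convexity gives $\dot f_id_i\ge f_i(d_i)>0$ when $d_i\ne0$.

**The weak learner.** Given $w$, apply Lemma B with $\xi=w$ and $\xi'=-\dot f$. For large $m$,
$$\Big|\sum_Bw_iu_i\Big|\le\frac{4G\|w\|_1}{\pi_{\min}m}\le\frac\gamma2\|w\|_1,\qquad\sum_B\dot f_iu_i\le0.$$
Off $B$, choose $\sigma_i\in\{-1,1\}$ with $\sigma_id_i\le0$. Split these examples according to $\operatorname{sign}(w_i\sigma_i)$. The heavier part, $I$, has absolute weight at least $\|w\|_1/4$. Set $u_i=8\gamma\sigma_i$ on $I$ and $u_i=\gamma\sigma_i/2$ on the other part. Then
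$$|\langle w,u\rangle|\ge(2\gamma-\gamma/2-\gamma/2)\|w\|_1=\gamma\|w\|_1,$$
so the answer is valid. Also $|u_i|\le\beta$ and $\dot f_iu_i\le0$ off $B$.

**The invariant.** By Lemma A, a descent step has $|\alpha|<\delta/4$. Every example with $|d_i|\le\delta/4$, which includes all of $B$, therefore stays within $\delta/2$.

Suppose some example has $|d_i|>\delta/4$. Then $\dot f_iu_i<0$, so $\langle\dot f,u\rangle<0$. For $-\delta/4<\alpha<0$, convexity gives
$$L(d+\alpha u)\ge L(d)+\alpha\langle\dot f,u\rangle/m>L(d).$$
Hence $\alpha\ge0$. Every such example then moves towards zero by less than $\delta/4$, and the invariant is preserved. ∎

## VI Proof of Theorem 5.3

Require $\tau_*\le\pi_jD/3$, and take $\tau_*$ small enough that every $r_n\le\min\{\ell,1/(4K)\}$. One more requirement appears below. Let $\tau\le\tau_*$.

For large $m$, the fraction of examples picked up to and including stage $n$ is at most $3\tau_n/D\le\pi_j$, so Step 2.1 is feasible. Lemma C maintains $\Psi\le4$ within each stage. Between stages, increasing the radius only lowers $\Psi$.

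**The planned loss.** During stage $n$, examples delivered in earlier stages contribute at most $-(2^n-1)\tau=\tau-\tau_n$ to $L(q)$. Examples in transit are spaced $\lambda/N_n$ apart in $\mathbb I_{0,v}$. Comparing with a Riemann sum, as $m\to\infty$ their contribution is at most
$$\frac{N_n}{m\lambda}\big(A_j(v)+o(1)\big)=\big(\tfrac14+o(1)\big)\tau_n\le\tau_n/3,$$
uniformly in $x$. All other contributions are non-positive. Hence
$$L(q)\le\tau-2\tau_n/3.\tag{5}$$

**The tracking error.** Choose $\delta_1\le\delta$ such that $|f_j(v'+e)-f_j(v')|\le D/18$ for $v'\in\mathbb I_{0,v}$ and $|e|\le\delta_1$. With $e_i=d_i-q_i$, split $L(d)-L(q)$ into three parts.

- Examples with $q_i=0$ and $|e_i|\le\delta_1$ contribute at most $2\bar c\,b_sr_n^s\Psi\le\tau_n/3$, by (2).
- Examples with $q_i\ne0$ and $|e_i|\le\delta_1$ contribute at most $(3\tau_n/D)(D/18)=\tau_n/6$.
- If $|e_i|>\delta_1$, Assumption 3.1 gives
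$$f_i(d_i)-f_i(q_i)\le Ce^{K|e_i|}\le Ce^{-\delta_1/(2r_n)}e^{|e_i|/r_n}$$
for a constant $C$. By (4), these examples contribute $O(e^{-\delta_1/(2r_n)})$. Since $r_n$ is proportional to $\tau_n^{1/s}$, this is at most $\tau_n/6$ once $\tau_*$ is small enough.

Thus $L(d)\le L(q)+2\tau_n/3$, and (5) gives $L(d)\le\tau$.

**The number of iterations.** Since $|v|+\lambda\le8\ell$, stage $n$ takes at most $65\ell/(\gamma^2r_n)$ iterations. Summing the geometric series, Step 2 takes at most
$$\frac{65\,(24b_s)^{1/s}}{1-2^{-1/s}}\cdot\frac{\ell}{\gamma^2r(\tau)}.$$
At the end of the last stage, $\tau_n>\tau_*/2$ and $L(q)\le\tau-2\tau_n$. So $L(d)\le-\tau_n/3\le-\tau_*/6$. By (4) and $\|q\|_\infty\le|v|$, the moment $\mathbb E_ie^{4K|d_i|}$ is bounded independently of $\tau$ and $m$.

Lemma D therefore completes Step 3 in a number of iterations independent of $\tau$ and $m$. For small $\tau$, this number is below the bound for Step 2. ∎

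## VII Proof of Theorem 5.4

Let $\gamma_0=\beta/8$. Let $\kappa$ be four fifths of $2\sum_gc_{j_g}a_g^2\theta_g/\bar c$. For large $m$, any $u$ that follows the pattern has $\hat{\mathbb E}u_i^2\ge\kappa$. The strongly sealed pattern gives $\kappa=1/5$.

**Confined states.** For $0<\delta'\le\delta/4$, define the truncated area
$$\tilde A_j(v)=\int_{\mathbb I_{0,v}\setminus[-\delta',\delta']}f_j^+.$$
Fix $\delta'$ small enough that $\tilde A_j(v)\ge A_j(v)/2$ whenever $|v|\ge\delta$.

If $|v|\le\ell/2$ and $f_j(v)<0$, then $|v|>\delta$, and the definition of $\ell$ gives $A_j(v)/|f_j(v)|\ge\ell/2$. Hence
$$f_j^-(v)\le4\tilde A_j(v)/\ell\qquad(|v|\le\ell/2).\tag{6}$$

Call $d$ *confined* if
$$\|d\|_\infty\le\ell/2,\qquad\mathbb E_i\tilde A_i(d_i)\le\tau\ell/4,\qquad L(d)\le\tau.$$
By (6), a confined state satisfies
$$\mathbb E_if_i^-(d_i)\le\tau,\qquad\mathbb E_if_i^+(d_i)\le2\tau.\tag{7}$$
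In particular, $L(d)\ge-\tau$.

For each $\zeta>0$, the function $f_j^++\tilde A_j$ is bounded away from zero on $|v|>\zeta$. So there is a constant $C(\zeta)>0$ such that every confined state has
$$\#\{i:|d_i|>\zeta\}\le C(\zeta)\,\tau m.\tag{8}$$

**Constants.** Let $C_1=C(\delta'/2)$. Choose $\alpha_0\le\min\{\delta'/2,\ell/48\}$ such that each $f_j$ varies by at most $1/C_1$ on subintervals of $[-\ell,\ell]$ of length $\alpha_0$. Take $\zeta\le\min\{\delta'/2,\pi_{\min}/4\}$ from Lemma A. For small $\tau$, we have $\tau\le\zeta$, and (8) makes every confined state $\zeta$-concentrated.

Put $R=(64/\kappa)^{1/s}r(\tau)$, and take $\tau$ small enough that $R\le\ell/48$. In a confined state, (2) and (7) give
$$\hat{\mathbb P}(R<|d_i|\le\delta)\le\frac{4\tau}{\bar cR^s}=\frac\kappa{16}.$$
By (8), $\hat{\mathbb P}(|d_i|>\delta)\le\kappa/16$ for small $\tau$. Hence
$$\hat{\mathbb P}(|d_i|>R)\le\kappa/8.\tag{9}$$

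Let $V$ be the even function equal to $v^2$ on $[0,R]$, to $2R^2-(2R-v)^2$ on $[R,2R]$, and to $2R^2$ beyond. Then $0\le V\le2R^2$, $|V'|\le2R$, and $V'$ is $2$-Lipschitz.

**The weak learner.** In a confined state, apply Lemma B with $\xi_i=c_iV'(d_i)$ and $\xi'=w$. Off $B$, set $u_i=2\gamma\operatorname{sign}(w_i)$. At least half of the weight lies off $B$, so $\langle w,u\rangle\ge\gamma\|w\|_1$. For large $m$,
$$\big|\hat{\mathbb E}[V'(d_i)u_i]\big|\le4\gamma R+\frac{4Gc_{\max}R}{m\bar c}\le5\gamma R.\tag{10}$$
In any other state, answer $u=\operatorname{sign}(w)$.

By Lemma A, a booster with overshoot $\tau$ must choose $|\alpha|<\alpha_0$ in every confined state. Let $d^t$ be the state after $t$ iterations, with $d^0=0$. Let $\Lambda_t$ be the sum of the absolute values of the first $t$ leveraging coefficients.

**Gains require a long path.** We claim that, while $\gamma\Lambda_t\le\ell/24$,
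$$\|d^t\|_\infty\le\delta'+2\gamma\Lambda_t,\qquad\mathbb E_i\tilde A_i(d_i^t)\le6\tau\gamma\Lambda_t.\tag{11}$$
Since $\delta'\le\ell/4$, these bounds make $d^t$ confined.

They hold at $t=0$. Consider a step $\alpha$ from a confined state $d$. Examples with $|d_i|\le\delta'/2$, including all of $B$, end in $[-\delta',\delta']$, where $\tilde A_i$ vanishes. The others form a fraction at most $C_1\tau$ and move by at most $2\gamma|\alpha|$. Each of them increases its truncated area by at most
$$2\gamma|\alpha|\big(f_i^+(d_i)+1/C_1\big).$$
By (7), the average increase is at most $6\tau\gamma|\alpha|$. This proves (11) by induction.

**A long path requires many iterations.** Consider a step between two confined states, and put $h_i=\alpha u_i$. By (9), outside a set of $\hat{\mathbb P}$-mass $\kappa/4$, both $d_i$ and $d_i+h_i$ lie in $[-R,R]$. For those examples,
$$V(d_i+h_i)-V(d_i)=V'(d_i)h_i+h_i^2.$$
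For the rest, the difference is at least $V'(d_i)h_i-h_i^2$. Using $\hat{\mathbb E}u_i^2\ge\kappa$, $|u_i|\le1$ and (10), we obtain
$$\hat{\mathbb E}\big[V(d_i+h_i)-V(d_i)\big]\ge\frac\kappa2\alpha^2-5\gamma R|\alpha|.$$
Sum this over the first $t\ge1$ iterations, where $\gamma\Lambda_t\le\ell/24$. By Cauchy–Schwarz, the squared coefficients sum to at least $\Lambda_t^2/t$. Therefore
$$\frac{\kappa\Lambda_t^2}{2t}\le2R^2+5\gamma R\Lambda_t.\tag{12}$$

**Finishing the proof.** A run that reaches $L<-\tau$ leaves the confined states. By (11), before this happens there is a last $t$ with $\gamma\Lambda_t\le\ell/24$. The next step is smaller than $\alpha_0\le\ell/48$, so
$$\gamma\Lambda_t\ge\ell/48\ge R.$$
The right side of (12) is then at most $7\gamma R\Lambda_t$, and
$$t\ge\frac{\kappa\Lambda_t}{14\gamma R}\ge\frac{\kappa\,\ell}{672\,\gamma^2R}.$$
Substituting $R$ gives the stated bound. Finally, when $\tau<F_0-\inf F-\varepsilon$, reaching loss $\inf F+\varepsilon$ requires $L<-\tau$, so the bound applies to $T_m(\tau)$. ∎
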